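# The price of an approximate volume in sample-based relative-error testing of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, De, Huang, Nadimpalli, Servedio and Yang showed that halfspaces over $N(0,I_n)$ can be tested to relative error $\varepsilon$ from about $\sqrt n$ positive samples. Their tester must be told the volume $p$ of the function to within a factor $1+O(\varepsilon^2/\log(1/p))$. We prove matching lower and upper bounds when this factor is $1+\eta$, for $p,\eta\le 0.1$.

Fix $p$, $\eta$ and $\varepsilon$. If $\varepsilon<2\eta+\eta^2$, no number of samples suffices. If $2\eta+\eta^2<\varepsilon<1$ and $\varepsilon$ avoids a sequence of critical values, the sample complexity is $\Theta(n^{k/(k+1)})$ for an integer $k$ given by a one-dimensional moment problem. For sparse functions the steps of this staircase lie at the triangular numbers: if $4\eta/\varepsilon^2$ is a constant strictly between $\binom j2$ and $\binom{j+1}2$, and $p,\varepsilon$ are small enough, the complexity is $\Theta(n^{1-1/(2j)})$. We also show that the complexity is $\tilde\Theta(n\sqrt\eta/\varepsilon)$ when $\max\{C\varepsilon^2\log^3n,\,n^{-1/2}\}\le\eta\le c\varepsilon$, for absolute constants $c,C$.

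## 1 Introduction

Relative-error property testing [CDH+25] measures distance at the scale of the function being tested, so it remains meaningful for functions that are rarely satisfied. Over Gaussian space, the volume of $f:\mathbb R^n\to\{0,1\}$ is $\mathrm{Vol}(f)=\Pr_{x\sim N(0,I_n)}[f(x)=1]$, and
$$\text{rel-dist}(f,h)=\frac{\Pr_{x\sim N(0,I_n)}[f(x)\ne h(x)]}{\mathrm{Vol}(f)}.$$
A *sample-based* tester sees only draws from $\mathrm{SAMP}(f)$, the Gaussian conditioned on $f=1$.

**Testing halfspaces.** In the standard model, Gaussian halfspaces are testable with $\mathrm{poly}(1/\varepsilon)$ queries [MORS10], and for constant $\varepsilon$ they take $\tilde\Theta(\sqrt n)$ labeled examples [BBBY12, Har19]. In the relative-error model, $\tilde\Omega(\log n)$ oracle calls are needed over the hypercube [CDH+26a]. Over Gaussian space, [CDH+26b] gave three sublinear testers. Their sample-based tester uses $O(\sqrt n/\varepsilon^2+\log^2(1/p)/\varepsilon^4)$ samples for functions of volume $p\le0.1$.

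**The role of the volume.** That tester needs the volume to within a factor $1+O(\varepsilon^2/\log(1/p))$. Some information of this kind is necessary: [CDH+26b] also prove an $\Omega(n)$ lower bound when the volume may be either $1/2$ or $1$. This leaves a wide gap. How far can the accuracy requirement be relaxed, and what does a less accurate estimate cost?

### 1.1 Our contributions: A staircase of sample complexities

From now on $p\in(0,0.1]$ is the *estimate* given to the tester, $\eta\in(0,0.1]$ is its accuracy, and $\varepsilon\in(0,1)$. The promise is
$$\mathrm{Vol}(f)\in J:=[\,p/(1+\eta),\ (1+\eta)p\,].$$
A tester must accept halfspaces, and reject measurable functions at relative distance at least $\varepsilon$ from all halfspaces, each with probability $0.9$. Let $N^*=N^*(n,p,\eta,\varepsilon)$ be the least number of samples that suffices.

In Section 3 we define *critical values* $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$, which depend only on $p$ and $\eta$. Informally, $\varepsilon_k$ is how far a one-dimensional function can be from all half-lines while its samples have the same first $k$ moments as those of a half-line, both volumes being in $J$.

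**Theorem 1 (The staircase).** *For every $k\ge1$ and $\beta>0$ there are $c,C>0$, depending only on $k$ and $\beta$, such that:*

(a) *If $\varepsilon\le\varepsilon_{k-1}-\beta$, then $N^*\ge c\,n^{k/(k+1)}$.*

(b) *If $\varepsilon\ge\varepsilon_k+\beta$ and $\log(1/p)\le n^{1/(12k)}$, then $N^*\le C\,n^{k/(k+1)}$.*

**Theorem 2 (Location of the steps).**

(a) *For $k\ge1$, with absolute implied constants,*
$$\varepsilon_k=\Theta\Big(\eta+\sqrt\eta\cdot\min\Big\{\frac1k,\ \frac{\sqrt{\log(1/p)}}{k^{3/2}}\Big\}\Big).$$

(b) *We have $\lim_k\varepsilon_k=2\eta+\eta^2$. If $\varepsilon<2\eta+\eta^2$, then $N^*=\infty$ for every $n$.*

(c) *Fix $k\ge1$ and let $j=\lceil k/2\rceil$. As $p,\eta\to0$, we have $\varepsilon_k^2/\eta\to 8/(j(j+1))$.*

Solving $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ for $k$ gives the following.

**Corollary 3.** *There are absolute constants $c,C>0$ such that, for fixed $p,\eta,\varepsilon$ and $n\to\infty$:*

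1. *If $\eta\le c\varepsilon^2$, then $N^*=\Theta(\sqrt n)$.*
2. *If $C\varepsilon^2\le\eta\le c\varepsilon$ and $\varepsilon$ is not critical, then $N^*=\Theta(n^{k/(k+1)})$, where $k\ge2$ and $k=\Theta\big(\min\{\sqrt\eta/\varepsilon,\ (\eta\log(1/p)/\varepsilon^2)^{1/3}\}\big)$.*
3. *Let $j\ge1$ and $\binom j2<x<\binom{j+1}2$. If $\eta=x\varepsilon^2/4$ and $p,\varepsilon$ are small enough in terms of $x$, then $N^*=\Theta(n^{1-1/(2j)})$.*

Thus the factor $\log(1/p)$ can be dropped from the accuracy requirement of [CDH+26b], and only a constant factor can be gained beyond that. In the setting of item 3, the staircase begins as follows.

| $\eta/\varepsilon^2$ | $(0,\frac14)$ | $(\frac14,\frac34)$ | $(\frac34,\frac32)$ | $(\frac32,\frac52)$ |
|---|---|---|---|---|
| $N^*$ | $\Theta(n^{1/2})$ | $\Theta(n^{3/4})$ | $\Theta(n^{5/6})$ | $\Theta(n^{7/8})$ |

If $\eta/\varepsilon^2$ grows with $n$, the complexity can become superlinear.

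**Theorem 4 (Coarse estimates).** *There are absolute constants $c,C>0$ such that, for $n>10^4$:*

(a) *If $\eta\ge C\varepsilon^2\log^3n$, then $N^*\ge c\,n\sqrt\eta/(\varepsilon\log^{3/2}n)$.*

(b) *If $\max\{\varepsilon^2,n^{-1/2}\}\le\eta\le c\varepsilon$, then $N^*\le C\,n\sqrt\eta/\varepsilon$.*

**Related work.** The closest earlier lower bound is due to Chen, Ferreira Pinto, Harms and Servedio [CFHS26]. They show that $\Omega(n^{2/3})$ labeled examples are needed when the *covariance* of the Gaussian is slightly uncertain. They too use the uncertainty to hide the effect of a noisy boundary on the first moment. Their proof compares nearly Gaussian vectors, whereas we need to handle general profiles and any number of moments.

Matching moments along a hidden direction is the method of [DKS17]; see [DKP26] for a version with missing data. Our estimator is that of [CDH+26b] for $k=1$, and its degree-two form appears in [CFHS26]. Kong and Valiant [KV18] obtain exponents $1-1/k$ from related estimators. The tester of Theorem 4 uses localization near a learned hyperplane, as in [BL13].

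## 2 Technical overview

### 2.1 The staircase: Overview of Theorem 1

Let $m$ be the mean of $\mathrm{SAMP}(f)$. With $n^{k/(k+1)}$ samples one can estimate the first $k$ moments of $m\cdot x$ without learning $m$. If they agree with those of a halfspace, then $f$ is within about $\varepsilon_k$ of a halfspace.

For the lower bound, we hide a half-line, or a decoy with the same first $k-1$ moments, along a random direction. In general both models are easy to distinguish from a standard Gaussian, so the usual second-moment comparison is unavailable. We interpolate between the two models instead. A leave-one-out inequality reduces the Fisher information along the path to the information in one additional sample. A martingale argument shows that this sample effectively sees the profile through Gaussian noise, which suppresses the unmatched moments. To make the constants independent of $p$, we reveal most of the hidden direction and place a decoy in each slice.

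### 2.2 The critical values: Overview of Theorem 2

Blurring the boundary over relative width $\varepsilon$ changes the expectation of a polynomial $P$ by about $\varepsilon^2P'(0)$, where $0$ is the boundary point. An uncertain volume allows the density inside the half-line to rise by a factor $1+O(\eta)$. Whether this can cancel the change is an extremal problem for polynomials. In the sparse limit it is solved by Laguerre polynomials, which produce the triangular numbers.

### 2.3 Coarse estimates: Overview of Theorem 4

With $n/\lambda$ samples a tester can locate a halfspace up to a band of relative mass $\lambda$. Inside this band the error is magnified to $\varepsilon/\lambda$. Up to logarithms, the volume estimate becomes adequate when $(\varepsilon/\lambda)^2\approx\eta$.

## 3 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences, and subscripts show their dependencies. We write $\gamma$ for the standard Gaussian measure, $\varphi$ and $\Phi$ for its one-dimensional density and distribution function, and LTF for the class of halfspaces, including the constants.

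Put $\psi(t)=\varphi(t)/\Phi(-t)$, so that $t\le\psi(t)\le t+1/t$ for $t>0$. Define $t_0$ by $\Phi(-t_0)=p$, and call $t$ *admissible* if $\Phi(-t)\in J$. Since $\frac{d}{dt}\log\Phi(-t)=-\psi(t)$, every admissible $t$ satisfies
$$t>1,\qquad |t-t_0|\le 2\eta/t_0,\qquad t^2=\Theta(\log(1/p)).\tag{1}$$

**Hypercontractivity.** Let $U_\alpha F(z)=\mathbb E_{g\sim\gamma}F(\alpha z+\sqrt{1-\alpha^2}\,g)$. We use three standard facts about Gaussian norms [O'D14, Bor82].

* (H1) If $F$ is a polynomial of degree $D$ and $q\ge2$, then $\|F\|_q\le q^{D/2}\|F\|_2$.
* (H2) If $F$ is orthogonal to all polynomials of degree less than $k$ and $\alpha^2\le1/3$, then $\|U_\alpha F\|_4^2\le(3\alpha^2)^k\|F\|_2^2$.
* (H3) If $F\ge0$ and $\alpha^2\le1/6$, then $\|U_\alpha F\|_{-2}\ge\|F\|_{1/2}$. For $0\le F\le1$ this gives $\|1/U_\alpha F\|_2\le(\mathbb EF)^{-2}$.

**Fractional functions.** For $g:\mathbb R^n\to[0,1]$, set $\mathrm{Vol}(g)=\mathbb E_\gamma g$ and $\text{rel-dist}(g,h)=\mathbb E_\gamma|g-h|/\mathrm{Vol}(g)$. Let $\mathrm{SAMP}(g)$ have density $g/\mathrm{Vol}(g)$ with respect to $\gamma$. A standard rounding argument lets us use such functions in lower bounds.

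**Lemma 5.** *For every $g$ of positive volume, every $N$ and every $\xi>0$, there is a random Boolean $f$ that always satisfies $\mathrm{Vol}(f)=\mathrm{Vol}(g)$ and $\text{rel-dist}(f,\mathrm{LTF})\ge\text{rel-dist}(g,\mathrm{LTF})-\xi$. Moreover, $N$ samples from this random $f$ are within total variation distance $\xi$ of $N$ samples from $g$.*

*Proof.* Partition $\mathbb R^n$ into cubes of side $\delta$, and let $\bar g$ be the Gaussian average of $g$ on each cube. Map each cube, with its normalized Gaussian measure, onto a circle of length one in a measure-preserving way. Let $f=1$ on the preimage of a uniformly random arc of length $\bar g$, independently for each cube.

Then $f$ and $g$ have the same integral on every cube. Samples that land in distinct cubes are independent, each distributed as $\gamma$ conditioned on its cube. As $\delta\to0$, the probability that two samples share a cube tends to zero, and $\bar g\to g$ in $L^1(\gamma)$. This proves the claim about samples.

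For a halfspace $h$, the integrals of $|f-h|$ and $|g-h|$ agree on every cube where $h$ is constant. The other cubes have total measure at most $\delta\sqrt n$. ∎

**The one-dimensional problem.** Near a threshold $t\ge1$, we rescale a Gaussian coordinate $a$ to $u=t(a-t)$. The measure $\gamma/\Phi(-t)$ then has density
$$w_t(u)=\frac{\psi(t)}t\exp\Big(-u-\frac{u^2}{2t^2}\Big).$$
Samples from the half-line $\{a\ge t\}$ have density $\mu_t=w_t\mathbf 1_{u\ge0}$. We have $w_t\le2e^{-u}$ everywhere, $w_t\ge e^{-3/2}$ on $[0,1]$, and $w_t\ge1$ on $[-2t^2,0]$. As $t\to\infty$, $w_t\to e^{-u}$ uniformly on compact sets.

We write $\nu(I)$ for $\int_I\nu$. For $\rho\in[1,2]$ and a function $0\le\nu\le\rho w_t$, define
$$\Delta_{t,\rho}(\nu)=\inf_I\{1+\rho w_t(I)-2\nu(I)\},$$
where $I$ ranges over half-lines, $\emptyset$ and $\mathbb R$. Thus $\Delta_{t,\rho}\le1$.

Suppose $\nu$ is a probability density. Then its *profile* $g(a)=\nu(u)/(\rho w_t(u))$ takes values in $[0,1]$, has volume $\Phi(-t)/\rho$, and has relative distance exactly $\Delta_{t,\rho}(\nu)$ from the half-lines. In particular,
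$$\Delta_{t,\rho}(\nu)\ge\int\min\{\nu,\ \rho w_t-\nu\}.\tag{2}$$
For a unit vector $\theta$, the function $g(\theta\cdot x)$ is at least this far from LTF, because a halfspace meets each line parallel to $\theta$ in one of the sets $I$.

**Definition 6.** A *$k$-decoy for $(t,\rho)$* is a probability density $\nu\le\rho w_t$ whose moments of order at most $k$ equal those of $\mu_t$. For admissible $t$, let $\rho(t)=(1+\eta)\Phi(-t)/p\in[1,(1+\eta)^2]$. The critical values are
$$\varepsilon_k=\sup\{\Delta_{t,\rho(t)}(\nu):\ t\text{ admissible},\ \nu\text{ a $k$-decoy for }(t,\rho(t))\}.$$

The $0$-decoy $\Phi(-t)w_t$ has $\Delta=1$, so $\varepsilon_0=1$.

## 4 The staircase: Proof of Theorem 1

### 4.1 Structural ingredients

In this subsection $t\ge1$, $\rho\in[1,2]$, and $0\le\nu\le\rho w_t$.

**Lemma 7.** *Let $P$ be a polynomial with $P(u)\le u$ for $u\le0$ and $P(u)\ge0$ for $u\ge0$. Suppose $\int\nu\ge1-\zeta$ and $\int P\nu\ge\int P\mu_t-\zeta$, where $\zeta\ge0$. Put $X=(\rho-1)\int P\mu_t+\zeta$. Then*
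$$\int_{u<0}|P|\,\nu+\int_{u\ge0}P\,(\rho w_t-\nu)\le X\qquad\text{and}\qquad\Delta_{t,\rho}(\nu)\le\rho-1+C\sqrt X.$$

*Proof.* The first expression equals $\rho\int P\mu_t-\int P\nu\le X$. For the second claim we may assume $X\le1$. The interval $[-\sqrt X,0)$ has $\nu$-mass at most $C\sqrt X$. By the first claim, so does $(-\infty,-\sqrt X)$. Now take $I=[0,\infty)$. ∎

Next we show that approximately matching moments can be made exact.

**Lemma 8.** *For $k\ge1$ and $\beta\in(0,1)$ there is $\zeta=\zeta(k,\beta)>0$ with the following property. If $|\int u^j(\nu-\mu_t)|\le\zeta$ for $0\le j\le k$, then some $k$-decoy $\nu'$ for $(t,\rho)$ has $\Delta_{t,\rho}(\nu')\ge\Delta_{t,\rho}(\nu)-\beta$.*

*Proof.* Let $\xi=c\beta^2$ and $\zeta\le\xi$. If $\rho\le1+\xi$, then Lemma 7 with $P=u$ gives $\Delta_{t,\rho}(\nu)\le\beta$, and we take $\nu'=\mu_t$.

Otherwise put $b=\beta/4$ and
$$\nu'=(1-b)\nu+b\mu_t+Q\mathbf 1_{[0,1]},$$
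where $Q$ is the unique polynomial of degree at most $k$ that makes the moments of order $0,\dots,k$ correct. On $[0,1]$ we have $|Q|\le C_k\zeta\le b\xi w_t$ when $\zeta$ is small. Hence $0\le\nu'\le\rho w_t$, and $\nu'(I)\le\nu(I)+2b$ for every $I$. ∎

All large thresholds admit essentially the same decoys.

**Lemma 9.** *For $k\ge0$ and $\beta\in(0,1)$ there is $t_1=t_1(k,\beta)\ge1$ with the following property. If $t\ge t_1$ and $\nu$ is a $k$-decoy for $(t,\rho)$, then there is a jointly measurable family $(\nu_\tau)_{\tau\ge t_1}$ of $k$-decoys for $(\tau,\rho)$ with $\Delta_{\tau,\rho}(\nu_\tau)\ge\Delta_{t,\rho}(\nu)-\beta$.*

*Proof.* For $k=0$ take $\nu_\tau=\Phi(-\tau)w_\tau$. Let $k\ge1$. Since $\nu\le4e^{-u}$ and the $k$th moment is matched, $\int|u|^k\nu\le C_k$.

For a large $R$, define $\tilde\nu_\tau$ to be $\nu w_\tau/w_t$ on $[-R,R]$, constant on $[-R-1,-R)$, and zero elsewhere. Choose the constant so that $\int_{u<-R}u^k\tilde\nu_\tau=\int_{u<-R}u^k\nu$. It is at most $C_kR^{-k}$, so $\tilde\nu_\tau\le\rho w_\tau$ when $R$ and then $t_1$ are large.

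On $u<-R$, the moments of order less than $k$ of both functions are $O_k(1/R)$. On $u>R$, the moments of $\nu$ tend to zero with $R$, uniformly in $\nu$. So we can choose $R$ and then $t_1$ such that:

* the moments of $\tilde\nu_\tau$ of order at most $k$ are within $\zeta(k,\beta/2)$ of those of $\mu_\tau$;
* $\int|\tilde\nu_\tau-\nu|\le\beta/8$ and $\int_{-2}^\infty|w_\tau-w_t|\le\beta/8$.

For $I=[h,\infty)$ with $h\ge-2$, the expression defining $\Delta$ changes by at most $\beta/2$. Every other $I$ has $\tilde\nu_\tau(I)=0$ or $w_\tau(I)\ge3$, and then that expression is at least $1$. So $\Delta_{\tau,\rho}(\tilde\nu_\tau)\ge\Delta_{t,\rho}(\nu)-\beta/2$. Finish with Lemma 8, whose explicit formula preserves measurability. ∎

### 4.2 The main technical lemma

Let $(\Omega,\omega)$ be a probability space. Let $G_0,G_1:\Omega\times\mathbb R\to[0,1]$ be measurable, with a common Gaussian mean $M(\tau)=\mathbb E_aG_i(\tau,a)$ for each $\tau$, and put $V=\int M\,d\omega>0$.

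Draw $\theta$ uniformly from the unit sphere of $\mathbb R^d$. Then draw $N$ independent points $(\tau,y)$ with density $G_i(\tau,\theta\cdot y)/V$ with respect to $\omega\otimes\gamma$. Call the law of these points $\mathcal P_i^N$.

**Lemma 10.** *Let $d\ge10^4$ and $k\ge1$. Suppose $S\subseteq\Omega$ and $\kappa,\Lambda>0$ satisfy:*

1. *$G_0=G_1$ outside $S$, $M\ge\kappa$ on $S$, and $\omega(S)\le\Lambda V$;*
2. *$\int\mathbb E_a[G_i^{3/2}]\,M^{-1/2}\,d\omega\le(1+\Lambda)V$ for $i=0,1$;*
3. *each $G_1(\tau,\cdot)-G_0(\tau,\cdot)$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$.*

*Then $d_{\rm TV}(\mathcal P_0^N,\mathcal P_1^N)^2\le C_\kappa\,N\Lambda\,d^{-k/(k+1)}$.*

We first prove a general leave-one-out inequality.

**Lemma 11.** *Let $x_1,x_2,\dots$ be i.i.d. given $\theta$, and let $h$ be bounded with $\mathbb E[h(\theta,x_1)\mid\theta]=0$. Define*
$$I_m=\mathbb E\Big[\mathbb E\Big[\sum_{i\le m}h(\theta,x_i)\,\Big|\,x_1,\dots,x_m\Big]^2\Big],\qquad v_m=\mathbb E\big[\mathbb E[h(\theta,x_1)\mid x_1,\dots,x_m]^2\big].$$
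*Then $I_N\le6Nv_{2N}$.*

*Proof.* Both sequences are second moments of martingales, so they are nondecreasing. Fix $m\ge2$ and let $Y_i=\mathbb E[h(\theta,x_i)\mid x_1,\dots,x_m]$. Let $Y_1'$ be the conditional expectation of $Y_1$ given all these samples except $x_2$. Define $Y_2'$ symmetrically.

Given all samples except $x_2$, the variable $Y_2$ has mean zero. Hence $\mathbb EY_1'Y_2=0$, and likewise $\mathbb EY_1Y_2'=0$. Given $\theta,x_3,\dots,x_m$, the variables $Y_1'$ and $Y_2'$ are i.i.d., so $\mathbb EY_1'Y_2'\ge0$. Therefore
$$\mathbb EY_1Y_2\le\mathbb E(Y_1-Y_1')(Y_2-Y_2')\le\mathbb E(Y_1-Y_1')^2=v_m-v_{m-1}.$$
It follows that $I_m\le mv_m+m^2(v_m-v_{m-1})$. Average over $N<m\le2N$ and use $I_N\le I_m$. ∎

*Proof of Lemma 10.* Put $L=\lfloor d^{k/(k+1)}/100\rfloor\ge1$. We may assume $N\Lambda\le L/2$, since otherwise the claim is trivial.

**Step 1: Reduction to one sample.** For $0<s<1$ let $G_s=(1-s)G_0+sG_1$, and define $\mathcal P_s^N$ accordingly. Let $h=(G_1-G_0)/G_s$, with $0/0=0$. The logarithmic derivative in $s$ of the density of $\mathcal P_s^N$ is the conditional expectation in the definition of $I_N$. Hence
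$$d_{\rm TV}(\mathcal P_0^N,\mathcal P_1^N)\le\frac12\int_0^1\sqrt{6Nv_{2N}(s)}\,ds.\tag{3}$$

Fix $s$. Let $X\sim\mathcal P_s^{2N-1}$, let $\pi_X$ be the posterior law of $\theta$, and set $B_i(\tau,y)=\mathbb E_{\theta\sim\pi_X}G_i(\tau,\theta\cdot y)$ for $i\in\{0,s,1\}$. Given $X$, one more sample has density $B_s/V$. The conditional mean of $h$ at that sample is $(B_1-B_0)/B_s$. Cauchy–Schwarz gives $(\sqrt{B_0}+\sqrt{B_1})^2\le B_s/(s(1-s))$, so
$$v_{2N}(s)\le\frac1{s(1-s)V}\int_S\mathbb E_{X,y}\big(\sqrt{B_1}-\sqrt{B_0}\big)^2\,d\omega,$$
where $y\sim\gamma$ is independent of $X$. Since $\int_0^1(s(1-s))^{-1/2}ds=\pi$, it suffices by (3) and condition 1 to prove that
$$\mathbb E_{X,y}\big(\sqrt{B_1}-\sqrt{B_0}\big)^2\le C_\kappa/L\qquad\text{for each }\tau\in S.\tag{4}$$

**Step 2: Posterior draws are nearly orthogonal.** Given $X$, draw $\theta_1,\dots,\theta_L$ independently from $\pi_X$. Let $\alpha_l$ be the length of the projection of $\theta_l$ onto the span of $\theta_1,\dots,\theta_{l-1}$. Its law is unchanged if $\theta_l$ is replaced by the true $\theta$.

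Consider a reference experiment in which the samples have density $M(\tau)/V$ independently of $\theta$, while $\theta_1,\dots,\theta_{l-1}$ are still drawn from $\pi_X$. In this experiment $\theta$ is independent of their span. The squared projection of a uniform unit vector onto a fixed subspace of dimension at most $L$ exceeds $16L/d$ with probability at most $e^{-6L}$ [DG03, Lemma 2.2].

By condition 2 and convexity, the likelihood ratio of the true experiment to the reference one has $3/2$-moment at most $(1+\Lambda)^{2N}$. Hölder's inequality gives
$$\Pr[\alpha_l^2>16L/d]\le e^{-2L}(1+\Lambda)^{4N/3}\le e^{-L}.$$
Call the draws *good* if $\alpha_l^2\le16L/d$ for all $l$. They are good except with probability $Le^{-L}\le1/L$, and the exceptional event contributes at most $1/L$ to (4). Note that $16L/d<1/6$.

**Step 3: Smoothing.** Write $F_i=G_i(\tau,\cdot)$ for $i=0,1$, and let $\hat B_i=\frac1L\sum_lF_i(\theta_l\cdot y)$. Given $X$ and $y$, this has mean $B_i$ and variance at most $B_i/L$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$,
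$$\mathbb E\Big(\sqrt{\hat B_i}-\sqrt{B_i}\Big)^2\le1/L.\tag{5}$$

Now fix good draws, so that only $y$ is random. Given $\theta_1\cdot y,\dots,\theta_{l-1}\cdot y$, the conditional mean of $F_i(\theta_l\cdot y)$ is $U_{\alpha_l}F_i(z_l)$. Here $z_l$ is the standard Gaussian coordinate of $y$ along the projection of $\theta_l$, and it is irrelevant if $\alpha_l=0$. Put $\tilde B_i=\frac1L\sum_lU_{\alpha_l}F_i(z_l)$.

Azuma's inequality gives $\|\hat B_i-\tilde B_i\|_4^2\le C/L$. Convexity and (H3) give $\|1/\tilde B_i\|_2\le\kappa^{-2}$. By Cauchy–Schwarz,
$$\mathbb E_y\Big(\sqrt{\hat B_i}-\sqrt{\tilde B_i}\Big)^2\le C\kappa^{-2}/L.\tag{6}$$
Finally, $(\sqrt a-\sqrt b)^2$ is jointly convex. Using condition 3, (H2) and (H3),
$$\mathbb E_y\Big(\sqrt{\tilde B_1}-\sqrt{\tilde B_0}\Big)^2\le\frac1L\sum_l\|U_{\alpha_l}(F_1-F_0)\|_4^2\,\|1/U_{\alpha_l}F_0\|_2\le\frac{(48L/d)^k}{\kappa^2}\le\frac1{\kappa^2L}.\tag{7}$$
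The triangle inequality and (5)–(7) give (4). ∎

### 4.3 The hard instances

Applied directly to a half-line of tiny volume, Lemma 10 loses powers of $1/p$. We avoid this by hiding only a small tilt of the normal vector.

Fix $t\ge1$, $\rho\in[1,2]$ and $0<\lambda\le t$, and put $\delta=\lambda/t$. For $x=(x_0,y)\in\mathbb R\times\mathbb R^{n-1}$, let
$$\tau=\big(t\sqrt{1+\delta^2}-x_0\big)/\delta.$$
For each unit vector $\theta\in\mathbb R^{n-1}$, the set $H_\theta=\{\theta\cdot y\ge\tau\}$ is a halfspace of volume $\Phi(-t)$. Under $\gamma$, the law $\omega$ of $\tau$ has density
$$\lambda\,\Phi(-t)\,\frac{\psi(t)}t\exp\Big(-\frac{\lambda^2}2+\lambda\sqrt{1+\delta^2}\,\tau-\frac{\delta^2\tau^2}2\Big)\le2\lambda\,\Phi(-t)\,e^{2\lambda|\tau|}.\tag{8}$$

Let $S\subset[1,\infty)$ be a compact interval, and let $(\nu_\tau)_{\tau\in S}$ be a measurable family of $(k-1)$-decoys for $(\tau,\rho)$. Put $G_0(\tau,a)=\mathbf 1_{a\ge\tau}/\rho$. Let $G_1(\tau,\cdot)$ be the profile of $\nu_\tau$ for $\tau\in S$, and let $G_1=G_0$ elsewhere. Then $G_0$ generates the samples of $H_\theta$, and $G_1$ generates those of $g_\theta(x):=G_1(\tau,\theta\cdot y)$.

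**Lemma 12.** *The function $g_\theta$ has volume $\Phi(-t)/\rho$, and*
$$\text{rel-dist}(g_\theta,\mathrm{LTF})\ge\Pr_{\mathrm{SAMP}(H_\theta)}[\tau\in S]\cdot\inf_{\tau\in S}\Delta_{\tau,\rho}(\nu_\tau).$$
*Conditions 1–3 of Lemma 10 hold with $\kappa=\Phi(-\max S)/2$ and $\Lambda=4\lambda\int(\mathbf 1_S+e^{-\tau^2/4})\,e^{2\lambda|\tau|}\,d\tau$.*

*Proof.* We have $M(\tau)=\Phi(-\tau)/\rho$ and $V=\Phi(-t)/\rho$. The distance bound follows by integrating over lines parallel to $\theta$. Condition 3 is the decoy property, and condition 1 follows from (8). The integrand in condition 2 is at most $1$ on $S$. Outside $S$ it equals $\sqrt{\Phi(-\tau)}/\rho\le M(\tau)+e^{-\tau^2/4}$. So condition 2 also follows from (8). ∎

### 4.4 Proof of Theorem 1(a)

Since $N^*\ge1$, we may assume $n>10^4$. Choose an admissible $t$ and a $(k-1)$-decoy $\nu$ for $(t,\rho)$, where $\rho=\rho(t)$, with $\Delta_{t,\rho}(\nu)\ge\varepsilon+3\beta/4$. The volumes $\Phi(-t)$ and $\Phi(-t)/\rho$ both lie in $J$.

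In the construction of Section 4.3, decompose a sample from $H_\theta$ along the normal vector. This gives
$$\tau=\frac{\lambda-u/\lambda+z}{\sqrt{1+\delta^2}},\qquad u\sim\mu_t,\quad z\sim N(0,1).$$
So we can fix $\lambda\ge2t_1(k-1,\beta/4)$, depending only on $k$ and $\beta$, such that $S=[\lambda/2,2\lambda]$ has probability at least $1-\beta/4$ whenever $t\ge\lambda$.

**Case 1: $t\ge\lambda$.** Use the decoys of Lemma 9 in Lemma 12. Then $g_\theta$ is at relative distance at least $(1-\beta/4)(\varepsilon+\beta/2)>\varepsilon$ from LTF.

**Case 2: $t<\lambda$.** Let $\Omega=S$ be a single point and $d=n$. Take $G_0=\mathbf 1_{a\ge t}/\rho$, and let $G_1$ be the profile of $\nu$. Then $G_1(\theta\cdot x)$ is more than $\varepsilon$-far from LTF. Lemma 10 applies with $\kappa=\Phi(-\lambda)/2$ and $\Lambda=1/\kappa$.

In both cases $\kappa$ and $\Lambda$ depend only on $k$ and $\beta$. So the two sample laws are within total variation distance $0.1$ when $N\le c_{k,\beta}\,n^{k/(k+1)}$. The fractional no-instances are rotations of one function. Apply Lemma 5 to that function and rotate the result, to get Boolean no-instances that satisfy the promise. A tester needs total variation distance at least $0.8$, so it cannot succeed with $N$ samples. ∎

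### 4.5 Proof of Theorem 1(b)

Let $m$ and $\Sigma$ be the mean and covariance of $x\sim\mathrm{SAMP}(f)$. Put $z=m\cdot x-t_0^2$ and $Z_j(f)=\mathbb Ez^j$. For a halfspace this depends only on its threshold $t$, and we write $Z_j(t)$. The tester uses a small constant $\zeta'$ and a large constant $K$, both depending only on $k$ and $\beta$.

> **Algorithm 1: Moment-Test**
>
> 1. Set $N=\lceil Kn^{k/(k+1)}\rceil$. Draw $k$ batches of $N$ samples, with means $\bar x^{(1)},\dots,\bar x^{(k)}$. Draw further samples $x_1,\dots,x_N$.
> 2. For $1\le j\le k$, compute $\hat Z_j=\frac1N\sum_i\prod_{l\le j}(\bar x^{(l)}\cdot x_i-t_0^2)$.
> 3. Accept if and only if some admissible $t$ has $|\hat Z_j-Z_j(t)|\le\zeta'$ for all $j$.

**Accuracy of the estimates.** By independence, $\mathbb E\hat Z_j=Z_j(f)$. Let $\ell=\log(1/p)$. The sample density is at most $2/p$ with respect to $\gamma$. So for a polynomial $F$ of degree $D\le2$ and any $q\ge1$, (H1) gives
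$$\|F\|_{L^q(\mathrm{SAMP}(f))}\le(2/p)^{1/(q\ell)}\|F\|_{L^{q\ell}(\gamma)}\le C_q\,\ell^{D/2}\|F\|_{L^2(\gamma)}.$$
The same holds for polynomials in two independent samples $x,x'$.

Consequently $|m|\le C\sqrt\ell$, $\|\Sigma\|_{\rm op}\le C\ell$, and $\operatorname{tr}\Sigma\le n+C\ell\sqrt n$. Under the sample law we then have
$$\|z\|_q\le C_q\ell,\qquad\|x^\top\Sigma x'\|_q\le C_q\ell^2\sqrt n,\qquad\|x^\top\Sigma x\|_q\le\operatorname{tr}\Sigma+C_q\ell^2\sqrt n\le C_qn.$$

Expand $\hat Z_j$ in the independent centered errors $\bar x^{(l)}-m$, each of covariance $\Sigma/N$. The term containing no error has variance at most $C_k\ell^{2j}/N$. A term containing $s\ge1$ errors has second moment at most
$$\frac{\mathbb E[z^{2(j-s)}(x^\top\Sigma x)^s]}{N^{s+1}}+\frac{|\mathbb E[(zz')^{j-s}(x^\top\Sigma x')^s]|}{N^s}\le C_k\Big(\frac{\ell^{2(k-s)}n^s}{N^{s+1}}+\ell^{2k}\Big(\frac{\sqrt n}N\Big)^s\Big).$$

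The first summand is $O_k(1/K)$ because $\ell^2\le n^{1/(k+1)}$. The same calculation covers the term with no error. For $k\ge2$, the second summand is $O_k(1/K)$ because $\ell^{2k}\le n^{1/6}$. For $k=1$, the second fraction on the left equals $m^\top\Sigma m/N\le C\ell^2/N=O(1/K)$. By Chebyshev's inequality, all the estimates are $\zeta'$-accurate with probability at least $0.9$.

**Correctness.** Assume the estimates are accurate. Then every halfspace satisfying the promise is accepted.

Conversely, suppose $f$ is accepted. Then $|Z_j(f)-Z_j(t)|\le2\zeta'$ for some admissible $t$ and all $j\le k$. The case $j=1$ gives $\big||m|-\psi(t)\big|\le2\zeta'/t$. Let $\nu$ be the density of
$$u=t\Big(\frac{m\cdot x}{|m|}-t\Big)=\frac t{|m|}\,z+\frac{t\,t_0^2}{|m|}-t^2.$$
For a halfspace with threshold $t$, the same identity holds with $\psi(t)$ in place of $|m|$. By (1), its two coefficients are then $O(1)$, and $Z_j(t)=O_k(1)$. Replacing $\psi(t)$ by $|m|$ changes each coefficient by $O(\zeta')$. Hence the first $k$ moments of $\nu$ are within $C_k\zeta'\le\zeta(k,\beta/2)$ of those of $\mu_t$.

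Since $\Phi(-t)/\mathrm{Vol}(f)\le\rho(t)$, we have $\nu\le\rho(t)w_t$ and $\text{rel-dist}(f,\mathrm{LTF})\le\Delta_{t,\rho(t)}(\nu)$. By Lemma 8 this is at most $\varepsilon_k+\beta/2<\varepsilon$. ∎

## 5 Locating the steps: Proof of Theorem 2

### 5.1 Polynomial estimates

For $t\ge1$ and $k\ge1$, put
$$\chi(u)=u+\frac{u^2}{2t^2},\qquad A=\min\{k,\,t\sqrt k\},\qquad r=\frac A{k^2}=\min\Big\{\frac1k,\frac t{k^{3/2}}\Big\}.$$

**Lemma 13.** *There is a polynomial $P$ of degree at most $k$ with $P(u)\le u$ for $u\le0$, $P(u)\ge0$ for $u\ge0$, and $\int P\mu_t\le Cr^2$.*

*Proof.* Let $m=\lceil k/4\rceil$ and $B=34A$. With $T_m$ the Chebyshev polynomial, set
$$F(u)=\frac{B\,(1-T_m(1-2u/B))}{2m^2u},\qquad P=uF^4.$$
The degree of $P$ is $4m-3\le k$. Since $T_m(1+y)\ge1+m^2y$ for $y\ge0$, we have $F\ge1$ on $u\le0$.

On $[0,B]$ we have $0\le F\le\min\{1,B/(m^2u)\}$. So this interval contributes $O(B^2/m^4)$ to the integral. For $u>B$ we have $F^4\le(4u/B)^{4m}\le e^{16ku/B}$, while $\chi(u)\ge u\chi(A)/A\ge17ku/B$. So this range contributes $O(B^2e^{-k})$. Both contributions are $O(r^2)$. ∎

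**Lemma 14.** *Every polynomial $P$ of degree at most $k$ satisfies $\max_{|u|\le r}|P'(u)|\le Cr^{-2}\int|P|\mu_t$.*

*Proof.* We use two classical inequalities for a polynomial $R$ of degree $D\ge1$ [DL93, Chapter 4].

* Nikolskii's inequality: $\max_{[-1,1]}|R|\le CD^2\int_{-1}^1|R|$.
* Bernstein's inequality: $|R(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^D\cdot\max_{[-1,1]}|R|$ for complex $z$.

On the complex disc $|u|\le2A$ we have $|\chi|\le4k$. Truncating the exponential series at order $30k$ gives a polynomial $E$ of degree $O(k)$ with $|E-e^{-\chi}|\le|e^{-\chi}|/2$ on that disc.

Apply both inequalities to $PE$, rescaled to $[0,A]$. The first gives $\max_{[0,A]}|PE|\le Cr^{-1}\int|P|\mu_t$. The second extends this bound to the disc $|u|\le2r$, at the cost of a factor $(1+C/k)^{O(k)}=O(1)$. On this disc $|E|\ge e^{-4}/2$, so the bound also holds for $P$. Cauchy's estimate for $P'$ completes the proof. ∎

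**Lemma 15.** *There is a $k$-decoy for $(t,1+\eta)$ of the form*
$$\nu=\mu_t+D,\qquad D=\tfrac1{10}\big(\mathbf 1_{[-s,0)}-\mathbf 1_{[0,s]}\big)-h\mu_t,$$
*with $s=cr\sqrt\eta$ and $|h|\le\eta/2$. It satisfies $\Delta_{t,1+\eta}(\nu)\ge s/10$.*

*Proof.* By Lemma 14, for small $c$ and every $P$ of degree at most $k$,
$$\frac1{10}\Big|\int_{-s}^0P-\int_0^sP\Big|\le C\frac{s^2}{r^2}\int|P|\mu_t\le\frac\eta2\int|P|\mu_t.$$
By the Hahn–Banach theorem in $L^1(\mu_t)$, this functional is represented by some $h$ with $|h|\le\eta/2$. Then $D$ has vanishing moments up to order $k$. The bounds on $w_t$ from Section 3 give $0\le\nu\le(1+\eta)w_t$. Finally, restrict the integral in (2) to $[-s,0)$. ∎

### 5.2 Proof of parts (a) and (b)

Lemmas 7 and 13, together with (1), give $\varepsilon_k\le2\eta+\eta^2+Cr\sqrt\eta$, where $r$ is evaluated at $t_0$. Lemma 15 at $t=t_0$ gives $\varepsilon_k\ge cr\sqrt\eta$.

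Now take $\Phi(-t)=(1+\eta)p$, so that $\rho(t)=(1+\eta)^2$. The density $\mu_t$ is itself a $k$-decoy for every $k$, and (2) gives $\Delta_{t,\rho(t)}(\mu_t)\ge2\eta+\eta^2$. This proves (a) and the limit in (b). The profile of this decoy has exactly the same sample law as a halfspace. By Lemma 5, no finite number of samples suffices when $\varepsilon<2\eta+\eta^2$. ∎

### 5.3 Proof of part (c)

Put $\kappa=2/(j(j+1))$. We must show that $\varepsilon_k=(2+o(1))\sqrt{\kappa\eta}$.

The Laguerre polynomials $L_i=L_i^{(1)}$ are orthogonal for the weight $ue^{-u}$ on $[0,\infty)$. Their squared norms and their values at $0$ both equal $i+1$, and their coefficients alternate in sign [Sze75, §5.1]. By Cauchy–Schwarz, every $Q$ of degree less than $j$ satisfies $\int_0^\infty uQ^2e^{-u}\ge\kappa Q(0)^2$. Equality holds for $Q_*=\kappa\sum_{i<j}L_i$, which has $Q_*(0)=1$ and $Q_*\ge1$ on $u\le0$.

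A polynomial that is nonnegative on $\mathbb R$ is a sum of squares. Therefore
$$\int_0^\infty uR(u)e^{-u}\,du\ge\kappa R(0)\qquad\text{if }R\ge0\text{ on }\mathbb R\text{ and }\deg R\le k-1.\tag{9}$$

**Upper bound.** Let $\nu$ be a $k$-decoy for an admissible $t$ and $\rho=\rho(t)$. Its distance $\Delta$ is $O(\sqrt\eta)$ by part (a). Define
$$a(h)=\nu((-\infty,h)),\qquad b(h)=(\rho w_t-\nu)([h,\infty)).$$
For $|h|\le\Delta$ we have $a(h)+b(h)\ge\Delta$ and $a(h)-b(h)=1-\rho w_t([h,\infty))=h+o(\sqrt\eta)$. So for $0\le h\le\Delta$, both $a(-h)$ and $b(h)$ are at least $(\Delta-h)/2-o(\sqrt\eta)$.

Fix $\xi>0$ and let $P=u(Q_*^2+\xi)$. Since $\Delta\to0$, we have $|P(u)|\ge(1-o(1))\min\{|u|,\Delta\}$ on $\mathbb R$. The first claim of Lemma 7 now gives
$$\frac{\Delta^2}2-o(\eta)\le\int_0^\Delta\big(a(-h)+b(h)\big)\,dh\le(2+o(1))\,\eta\,(\kappa+\xi).$$
Letting $\xi\to0$ proves the upper bound.

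**Lower bound.** Consider bounded, compactly supported functions $E$ with $E\ge0$ on $u<0$ and $E\le2e^{-u}$ on $u\ge0$. We claim that for every $\kappa'\in(0,\kappa)$, one of them satisfies
$$\int EP=2\kappa'P'(0)\qquad\text{for all }P\text{ of degree at most }k.\tag{10}$$
Their moment vectors form a convex subset of $\mathbb R^{k+1}$. If the claim fails, separation gives $P\ne0$ with $\int EP\le2\kappa'P'(0)$ for all such $E$. This forces $P\le0$ on $u<0$ and $P\ge0$ on $u>0$, so $P=uR$ with $R\ge0$. It also gives $0<\int_0^\infty Pe^{-u}\le\kappa'R(0)$, which contradicts (9).

Apply the claim to a slightly larger $\kappa'$ and rescale. We obtain (10) with $E\le(2-\xi)e^{-u}$ on $u\ge0$, for some $\xi>0$.

Take $\Phi(-t)=(1+\eta)p$ and $s=2\sqrt{\kappa'\eta}$, and set
$$\nu=\mu_t+\tfrac12\big(\mathbf 1_{[-s,0)}-\mathbf 1_{[0,s]}\big)+\eta E+Q\mathbf 1_{[0,1]}.$$
The second term integrates a fixed $P$ to $-s^2P'(0)/2+O(s^4)$. By (10), a polynomial $Q$ of size $O(\eta^2)$ therefore makes the moments of order $0,\dots,k$ exact. For small $p$ and $\eta$, we have $0\le\nu\le(1+\eta)^2w_t$, because $w_t\to e^{-u}$ on compact sets. Restricting (2) to $[-s,s]$ gives $\Delta\ge(1-o(1))s$. Let $\kappa'\to\kappa$. ∎

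## 6 Testing with a coarse estimate: Proof of Theorem 4

### 6.1 The lower bound

Let $k=\lceil\log n\rceil$, and take $D$ from Lemma 15 with $t=1$. For $\tau\in S=[1,2]$ we have $\mu_1\le2\mu_\tau$. Hence $\nu_\tau=\mu_\tau+D/2$ is a $k$-decoy for $(\tau,1+\eta)$. By (2), its distance is at least $c\sqrt\eta\,k^{-3/2}$.

Apply Lemma 12 with $t=t_0$, $\rho=1+\eta$ and $\lambda\le1$. Then $\kappa$ is an absolute constant and $\Lambda\le C\lambda$. The formula in (8) gives $\Pr_{\mathrm{SAMP}(H_\theta)}[\tau\in S]\ge c\lambda$. So $g_\theta$ is $2\varepsilon$-far from LTF if we take $\lambda=C\varepsilon k^{3/2}/\sqrt\eta$, and this is at most $1$ by hypothesis.

As in Section 4.4, Lemmas 10 and 5 give $N^*\ge c(n-1)^{k/(k+1)}/\lambda\ge cn/\lambda$. ∎

### 6.2 The tester

Set $\sigma=\sqrt\eta$, $\lambda=c_0\varepsilon/\sigma$, $\delta=\lambda/t_0$ and $N=\lceil Kn/\lambda\rceil$. Here $c_0$ is a small constant and $K$ is a large one, and the other constants below depend on neither. The hypotheses give $8\eta\le\lambda\le c_0$.

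Given a unit vector $\hat v$, write $x=(t_0+\delta b)\hat v+y$ with $y\perp\hat v$. Under $\gamma$, the density of $b$ is at most $2\lambda pe^{|b|}$, and it is at least $c\lambda p$ on $[-2,2]$. So for every $f$ satisfying the promise and every $F\ge0$,
$$\mathbb E_fF(b,y)\le3\lambda\int e^{|b|}\,\mathbb E_{y\sim\gamma}F(b,y)\,db,\tag{11}$$
where $\mathbb E_f$ is expectation under $\mathrm{SAMP}(f)$.

Let $\mathcal H$ be the family of halfspaces $\{b+\theta\cdot y\ge b_0\}$ with $|\theta|\le1$, $|b_0|\le1$ and volume in $J$. Put $W=e^{-2|b|}$ and $m_f=\mathbb E_f[Wy]$. The *signature* of $f$ is
$$\big(\mathbb E_fW,\ \ \mathbb E_f[Wb],\ \ |m_f|^2/\lambda\big).$$
Define $B$ by $e^{-2B}=\sigma$. For a suitable absolute constant $C_1$,
$$3\lambda\int_B^\infty e^b\Pr_{z\sim N(0,1)}[\,|z|\ge b-1\,]\,db\le C_1\lambda\sigma.\tag{12}$$

> **Algorithm 2: Band-Test**
>
> 1. Draw $N$ samples $x_i$, and let the unit vector $\hat v$ maximize $\min_i\hat v\cdot x_i$.
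> 2. Draw $N$ fresh samples. Reject if more than a $100C_1\lambda\sigma$ fraction have $b<-B$.
> 3. Estimate the signature from two fresh batches of $N$ samples. For $|m_f|^2$, use the inner product of the two empirical means of $Wy$.
> 4. Accept if and only if the estimate is within $\lambda\eta$, in each coordinate, of the signature of some $H\in\mathcal H$.

**Accuracy of the estimates.** By (11), the quantities $\mathbb E_fW^2$, $\mathbb E_f[W^2b^2]$, $|m_f|$ and $\|\mathbb E_f[W^2yy^\top]\|_{\rm op}$ are all $O(\lambda)$. So each coordinate is estimated without bias and with variance $O(\lambda/N+n/N^2)=O(\lambda^2/(Kn))$. Since $\eta\ge n^{-1/2}$, all three estimates are $\lambda\eta$-accurate with probability $0.99$.

**Completeness.** Let $f=\{v\cdot x\ge t\}$ with $|v|=1$. By (1), $|t-t_0|\le\delta/4$. The band $t\le v\cdot x\le t+\delta/4$ has sample probability at least $c\lambda$. So it contains $cKn$ of the first $N$ samples with probability $0.99$. Their components orthogonal to $v$ are independent standard Gaussians.

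By the $\varepsilon$-net theorem [HW87], $O(n)$ independent points hit every halfspace of measure at least $0.1$, with probability $0.99$. So for every unit $e\perp v$, some sample in the band has $e\cdot x\le-1$.

Write $\hat v=v\cos\vartheta+e\sin\vartheta$ with $\vartheta\in[0,\pi]$. For that sample,
$$t\le\hat v\cdot x\le(v\cdot x)\cos\vartheta-\sin\vartheta.$$
Hence $\cos\vartheta>0$ and $\sin\vartheta\le\delta/4$. In the coordinates $(b,y)$, the halfspace $f$ has $|\theta|=\tan\vartheta/\delta\le1$ and $|b_0|=|t/\cos\vartheta-t_0|/\delta\le1$. So $f\in\mathcal H$.

By (11), (12) and Markov's inequality, $f$ passes Step 2 with probability $0.99$. It passes Step 4 whenever the estimates are accurate.

**Soundness.** Fix any $\hat v$. If $\Pr_f[b<-B]>200C_1\lambda\sigma$, then Step 2 rejects with probability $0.99$, because $N\lambda\sigma\ge K$. Assume otherwise, and suppose that the estimates are accurate and the tester accepts. We show that $f$ is $\varepsilon$-close to a halfspace.

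Some $H=\{q\ge0\}\in\mathcal H$, with $q=b+\theta\cdot y-b_0$, has signature within $2\lambda\eta$ of that of $f$. Rotating $\theta$ preserves the signature, so we may assume $\theta\cdot m_f=|\theta||m_f|$.

If $\theta\ne0$, then $m_H$ points along $\theta$. Integrating over $|b-b_0|\le|\theta|$ shows that $|m_H|\ge c\lambda|\theta|$. Therefore
$$|\theta\cdot m_f-\theta\cdot m_H|\le|\theta|\cdot\frac{2\lambda^2\eta}{|m_H|}\le C\lambda\eta,$$
and the final bound is trivial if $\theta=0$. It follows that $\mathbb E_f[Wq]\ge\mathbb E_H[Wq]-C\lambda\eta$.

Write $q_+$ and $q_-$ for the positive and negative parts of $q$. Since $f\le1$ and both volumes lie in $J$,
$$\mathbb E_f[Wq_+]\le(1+\eta)^2\,\mathbb E_H[Wq]\le\mathbb E_H[Wq]+C\lambda\eta.$$
Subtracting gives $\mathbb E_f[Wq_-]\le C\lambda\sigma^2$.

We now cover the event $q<0$ by four events, each of probability $O(\lambda\sigma)$.

* $b<-B$. This is bounded by assumption.
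* $b>B$ and $q<0$. Then $|\theta\cdot y|\ge b-1$, so (11) and (12) apply.
* $Wq_->\sigma$. Use Markov's inequality.
* $|b|\le B$ and $0<Wq_-\le\sigma$. Then $q_-\le1$, so $|b|\le|\theta\cdot y|+2$. Given $y$, this confines $b$ to an interval of length $\sigma e^{2|\theta\cdot y|+4}$. By (11), the probability is at most $C\lambda\sigma\,\mathbb E_\gamma e^{3|\theta\cdot y|}=O(\lambda\sigma)$.

Consequently, for small $c_0$,
$$\text{rel-dist}(f,H)=\frac{\mathrm{Vol}(H)}{\mathrm{Vol}(f)}-1+2\Pr_f[q<0]\le3\eta+Cc_0\varepsilon<\varepsilon.\qquad∎$$
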